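# CONDITION-FREE DOUBLY LOGARITHMIC ITERATION BOUNDS FOR STRICTLY FEASIBLE SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an interior point method for linear and convex quadratic semidefinite programs of order $n$ that are primal and dual strictly feasible. Started near the central path and run in exact arithmetic, it reduces the path parameter by a factor $\varepsilon$ in $2^{O(n^2)}\log\log(1/\varepsilon)$ iterations, whatever the data. No nondegeneracy, strict complementarity or error bound is assumed. More generally, the factor in front of $\log\log(1/\varepsilon)$ is polynomial in $n$ and in the total degree of any algebraic curves that approximate the central path within a constant factor. Hence, up to a polynomial factor and the factor $\log\log(1/\varepsilon)$, the method matches every method that follows lines or rational arcs of bounded degree in a fixed wide neighborhood of the path. For linear semidefinite programs with boundedly many constraints, or with bounded blocks linked by boundedly many variables, the bound is $n^{O(1)}\log\log(1/\varepsilon)$.

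**Key words:** *semidefinite programming, interior point method, degeneracy, Lyapunov operator, central curve.*

**Mathematics Subject Classification:** *90C22, 90C51, 14P10*

## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, and put $N=n(n+1)/2$. We study the convex quadratic semidefinite program

$$\min\left\{\tfrac12\langle X,\mathcal QX\rangle+\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\right\},\tag{1.1}$$

where $\mathcal Q$ is self-adjoint and positive semidefinite, possibly zero, and $\mathcal A:\mathbb S^n\to\mathbb R^m$ is onto. Its optimality conditions are

$$(X,Y)\in\mathcal F,\qquad X\succeq0,\quad Y\succeq0,\quad\langle X,Y\rangle=0,\tag{1.2}$$

with $\mathcal F=\{(X,Y):\mathcal AX=b,\ Y-\mathcal QX-C\in\operatorname{range}\mathcal A^*\}$. This affine space has dimension $N$ and is monotone: $\langle X-X',Y-Y'\rangle\ge0$ for any two of its points. Outside Section 4.1 we use only these two properties. We always assume that $\mathcal F$ contains a positive definite pair. Then for each $\mu>0$ it contains exactly one positive definite pair with $X(\mu)Y(\mu)=\mu I$ [12]. These pairs form the central path.

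Polynomial interior point methods reach accuracy $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ iterations. Newton's method promises $O(\log\log(1/\varepsilon))$, but under regularity assumptions. Han [10] built a differentiable exact penalty function for nonlinear semidefinite programming from a least squares multiplier estimate containing a Lyapunov operator. Fast convergence of the semismooth Newton method on that function rests on constraint nondegeneracy and the strong second-order sufficient condition. For linear problems these amount to primal and dual nondegeneracy [6]. Later work weakened the two conditions [3, 8].

Interior point methods converge superlinearly under strict complementarity [13]. Without it, one can exploit the expansion of the central path in fractional powers of $\mu$. See [19] for linear complementarity problems, and [4, 14] for the algebraic structure of the semidefinite path and its use in superlinear methods. Superlinear convergence is an asymptotic property, however, and does not say how long one must wait for it.

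For linear programming there are global answers. Vavasis and Ye [20] bounded the number of iterations by a condition number of the constraint matrix. Allamigeon et al. [2] removed condition numbers: up to a polynomial factor, their method matches every piecewise linear path in a wide neighborhood of the central path. For semidefinite programs, piecewise linear paths are too weak a benchmark. They can need $\Omega(\log(1/\varepsilon))$ segments already for $n=3$ (Example 4.8; compare [15]).

Here we obtain global doubly logarithmic bounds without regularity assumptions. Our method starts near the central path and reduces $\mu$ by a factor $\varepsilon\le1/16$. Suppose that $X(\mu)$ stays within a factor $1/\theta$, in the semidefinite order, of a union of algebraic curves of degrees $d_1,\dots,d_T\le d$. Theorem 4.3 shows that the number of iterations is

$$O\Big(n^{7.5}\sum_{i=1}^Td_i^2\,\Big[\log\frac{2nd}{\theta}+\log\log\frac1\varepsilon\Big]\Big).\tag{1.3}$$

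The method needs no knowledge of the curves or of $\theta$. Different choices of curves give the following results.

- Every instance takes $2^{O(n^2)}\log\log(1/\varepsilon)$ iterations (Corollary 4.4).
- If $T$ segments or rational arcs of bounded degree achieve the same reduction in a fixed wide neighborhood, the method takes $n^{O(1)}T\log\log(1/\varepsilon)$ iterations (Corollary 4.5).
- For $\mathcal Q=0$, it takes $n^{O(1)}\log\log(1/\varepsilon)$ iterations if $m$ is bounded, or if the problem consists of bounded blocks linked by boundedly many variables (Corollary 4.6 and Theorem 4.10).

We know of no earlier interior point method for semidefinite programming with a data-independent, doubly logarithmic bound.

As in [10], the basic step is a linear least squares problem containing a Lyapunov operator. Its unknown is an infinitesimal symmetry of the problem. Rescale the data so that the current central point becomes the identity. The rescaled data trace a bounded algebraic curve, so they are almost stationary for most values of $\log\mu$. At those values the rescaling is almost a symmetry, and exponentiating its generator moves the iterate far along the path.

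Several ingredients have predecessors. The motion of the scaled projector along the central path of a linear program was studied in [21]. Permenter [16] uses exponential updates that preserve centrality and relax feasibility. The degree of the central curve was studied in [4, 11]. Quantifier elimination also achieves $\log\log(1/\varepsilon)$ complexity in fixed dimension [18], and decides feasibility in polynomial time for fixed $m$ [17]. Those bounds are exponential in the number of variables and give no analogue of (1.3).

We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for operator norms. The identity operator is $\mathcal I$, and $\operatorname{meas}$ is Lebesgue measure. We put $t=-\log\mu$, and a dot denotes $d/dt$. All computations are exact. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Section 2 introduces the symmetry estimate. Section 3 presents the method and reduces its analysis to a measure bound. Section 4 proves (1.3) and its consequences, and Section 5 concludes.

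## 2 Estimation of Symmetries

Let $\mathcal V\subset\mathbb S^n\times\mathbb S^n\times\mathbb R$ be the linear span of $\{(X,Y,1):(X,Y)\in\mathcal F\}$. For an invertible matrix $G$ and $\mu>0$, define

$$\mathcal T(G,\mu)(X,Y,\tau):=\big(G^{-1}XG^{-T},\ \mu^{-1}G^TYG,\ \tau\big).$$

Then $\mathcal T(GJ,\mu\nu)=\mathcal T(J,\nu)\mathcal T(G,\mu)$. Put $\mathcal V(G,\mu):=\mathcal T(G,\mu)\mathcal V$, and let $\mathcal P(G,\mu)$ be the orthogonal projector onto this subspace. Monotonicity gives

$$(X,Y,0)\in\mathcal V(G,\mu)\ \Longrightarrow\ \langle X,Y\rangle\ge0.\tag{2.1}$$

The vector $z_0:=(I,I,1)$ lies in $\mathcal V(G,\mu)$ if and only if $GG^T=X(\mu)$.

For $H\in\mathbb R^{n\times n}$, not necessarily symmetric, let $\mathcal L_H(X)=HX+XH^T$ be the Lyapunov operator, and set

$$\mathcal K_H(X,Y,\tau):=\big(\mathcal L_H(X),\ Y-\mathcal L_{H^T}(Y),\ 0\big).$$

These operators generate the scalings:

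$$\mathcal T(e^{-sH},e^{-s})=e^{s\mathcal K_H}.\tag{2.2}$$

If $GG^T=X(\mu)$ and $\mathcal K_H$ leaves $\mathcal V(G,\mu)$ invariant, then $X(\mu e^{-s})=Ge^{-sH}(Ge^{-sH})^T$ for all $s$. We measure the failure of invariance by

$$r(H;G,\mu):=\|(\mathcal I-\mathcal P)\mathcal K_H\mathcal P\|,\qquad\sigma(G,\mu):=\min_Hr(H;G,\mu),\tag{2.3}$$

where $\mathcal P=\mathcal P(G,\mu)$. Since $\mathcal K_H$ is affine in $H$, this is a linear least squares problem in $n^2$ unknowns.

**Lemma 2.1.** *Let $G'=GJ$ and $\mu'=\nu\mu$, and suppose $\rho^{-1}GG^T\preceq G'G'^T\preceq\rho\,GG^T$. Then*

$$r(J^{-1}HJ;G',\mu')\le\rho^2\max\{\nu,\nu^{-1}\}\,r(H;G,\mu).$$

*The same inequality therefore holds for $\sigma$.*

*Proof.* Put $\mathcal S=\mathcal T(J,\nu)$, and let $\mathcal P,\mathcal P'$ be the two projectors. Direct substitution gives $\mathcal K_{J^{-1}HJ}=\mathcal S\mathcal K_H\mathcal S^{-1}$. Since $(\mathcal I-\mathcal P')\mathcal S\mathcal P=0$ and $\mathcal P\mathcal S^{-1}\mathcal P'=\mathcal S^{-1}\mathcal P'$, we have

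$$(\mathcal I-\mathcal P')\mathcal K_{J^{-1}HJ}\mathcal P'=(\mathcal I-\mathcal P')\,\mathcal S\,\big[(\mathcal I-\mathcal P)\mathcal K_H\mathcal P\big]\,\mathcal S^{-1}\mathcal P'.$$

The hypothesis says that $\|J\|_2^2\le\rho$ and $\|J^{-1}\|_2^2\le\rho$. Hence $\|\mathcal S\|_2\|\mathcal S^{-1}\|_2\le\rho^2\max\{\nu,\nu^{-1}\}$. □

**Lemma 2.2.** *Let $G(t)$ be any $C^1$ curve of invertible matrices, and put $\mathcal P(t)=\mathcal P(G(t),e^{-t})$. Then $\sigma(G(t),e^{-t})\le\|\dot{\mathcal P}(t)\|$.*

*Proof.* Let $H=-G^{-1}\dot G$. For $v\in\mathcal V$, the curve $z(t)=\mathcal T(G(t),e^{-t})v$ satisfies $\dot z=\mathcal K_Hz$. Differentiating $(\mathcal I-\mathcal P)z=0$ gives $(\mathcal I-\mathcal P)\mathcal K_Hz=\dot{\mathcal P}z$. Thus $(\mathcal I-\mathcal P)\mathcal K_H\mathcal P=\dot{\mathcal P}\mathcal P$. □

We also need a standard consequence of monotonicity. If $(X,Y)\in\mathcal F$ is a positive semidefinite pair with $\langle X,Y\rangle\le n\mu$, then

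$$\langle X,Y(\mu)\rangle+\langle X(\mu),Y\rangle\le2n\mu,\quad\text{so}\quad X\preceq2nX(\mu),\quad Y\preceq2nY(\mu).\tag{2.4}$$

Write $\sigma_*(t):=\sigma(X(e^{-t})^{1/2},e^{-t})$. By Lemma 2.1 this function is continuous, and any other factor of $X(e^{-t})$ gives the same value.

**Lemma 2.3.** *For $s\ge0$ we have $\sigma_*(t)\le4n^2e^{3s}\sigma_*(t+s)$.*

*Proof.* Apply (2.4) to the central point with parameter $\mu e^{-s}$. This gives $(2ne^s)^{-1}X(\mu)\preceq X(\mu e^{-s})\preceq2nX(\mu)$. Now use Lemma 2.1 with $\rho=2ne^s$. □

## 3 Path-following Method

The vectors $(X,Y,0)\in\mathcal V(G,\mu)$ form a space of dimension $N$. By (2.1), the map $(X,Y,0)\mapsto X+Y$ is injective on it. Hence there is a unique $W=W(G,\mu)\in\mathbb S^n$ with

$$(I+W,\ I-W,\ 1)\in\mathcal V(G,\mu).$$

This is the usual Newton direction. Put $\delta(G,\mu):=\|W\|$. When $\delta(G,\mu)<1$, the matrices

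$$X=G(I+W)G^T,\qquad Y=\mu G^{-T}(I-W)G^{-1}\tag{3.1}$$

form a positive definite pair in $\mathcal F$ with $\langle X,Y\rangle\le n\mu$.

**Lemma 3.1.** *Write $\delta=\delta(G,\mu)$.*

(a) *If $(I+U,I+V,1)\in\mathcal V(G,\mu)$, then $\delta\le\|(U,V)\|$.*

(b) *If $\delta<1$, then $\delta(G(I+W)^{1/2},\mu)\le\delta^2$.*

(c) *If $\delta\le1/100$, then $GJ(GJ)^T=X(\mu)$ for some $J$ with $\|J-I\|\le1/98$ and $\|J^{-1}-I\|\le1/98$.*

*Proof.* (a) By (2.1), $\langle W-U,W+V\rangle\le0$, that is, $\|2W-(U-V)\|\le\|U+V\|$. Hence $2\|W\|\le\|U-V\|+\|U+V\|\le2\|(U,V)\|$.

(b) The new subspace contains $(I,I-W^2,1)$. Apply (a).

(c) Repeat the step in (b), obtaining directions $W_j$ with $\|W_j\|\le\delta^{2^j}$. Since $\|(I+W_j)^{1/2}-I\|\le\|W_j\|$, the product of these square roots converges to a matrix $J$ with

$$\|J-I\|\le\prod_{j\ge0}(1+\delta^{2^j})-1=\frac{\delta}{1-\delta}\le\frac1{99}.$$

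Thus $\|J^{-1}-I\|\le1/98$. By continuity, $z_0\in\mathcal V(GJ,\mu)$. □

The next result shows that the admissible step in $t$ grows like $\log(1/r)$.

**Proposition 3.2.** *Let $\delta(G,\mu)\le1/100$ and $s\ge0$. Then $\delta(Ge^{-sH},\mu e^{-s})\le1/10$ in each of the following cases:*

(a) *$H=0$ and $s\le1/(20\sqrt n)$;*

(b) *$r(H;G,\mu)\,e^{4\sqrt n\,s}\le1/(100\sqrt n)$.*

*Proof.* (a) The new subspace contains $(I+W,e^s(I-W),1)$. Lemma 3.1(a) gives the bound $0.01+0.01e^s+(e^s-1)\sqrt n<0.1$.

(b) Take $J$ from Lemma 3.1(c), and put

$$G_*=GJ,\quad H_*=J^{-1}HJ,\quad\mathcal V_*=\mathcal V(G_*,\mu),\quad\mathcal K=\mathcal K_{H_*}.$$

Let $\mathcal P$ be the projector onto $\mathcal V_*$, and let $\mathcal E=(\mathcal I-\mathcal P)\mathcal K\mathcal P$. With $r=r(H;G,\mu)$, Lemma 2.1 gives $\|\mathcal E\|\le2r$. Also $z_0\in\mathcal V_*$ and $\|z_0\|\le2\sqrt n$.

We first bound $S=H_*+H_*^T$. We have $\mathcal Kz_0=(S,I-S,0)$. Write $\mathcal Ez_0=(A,B,a)$, a vector of norm at most $0.04$. Then

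$$(X',Y',0):=\mathcal Kz_0-\mathcal Ez_0+az_0\in\mathcal V_*.$$

By (2.1), $\|X'-Y'\|\le\|X'+Y'\|$. This yields

$$\|2S-I\|\le\|A-B\|+\|A+B\|+(1+2|a|)\sqrt n\le2\sqrt n.$$

So $\|S\|_2$ and $\|I-S\|_2$ are at most $\frac32\sqrt n$. The self-adjoint part of $\mathcal K$ is $(\mathcal L_{S/2},\mathcal L_{(I-S)/2},0)$, and its operator norm is therefore at most $\frac32\sqrt n$. For $v\ge0$ it follows that

$$\|e^{v\mathcal K}\|_2\le e^{1.5\sqrt n\,v},\qquad\|e^{-v(\mathcal K-\mathcal E)}\|_2\le e^{2.5\sqrt n\,v}.$$

Now put $z(v)=e^{v\mathcal K}e^{-v(\mathcal K-\mathcal E)}z_0$. The operator $\mathcal K-\mathcal E$ leaves $\mathcal V_*$ invariant. By (2.2), $z(s)\in\mathcal V(G_*e^{-sH_*},\mu e^{-s})$. Integrating $z'(v)=e^{v\mathcal K}\mathcal Ee^{-v(\mathcal K-\mathcal E)}z_0$ gives

$$\|z(s)-z_0\|\le re^{4\sqrt n\,s}\le\zeta:=\frac1{100\sqrt n}.$$

Divide $z(s)$ by its last coordinate. We obtain a vector $(I+U,I+V,1)$ in the same subspace, with

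$$\|(U,V)\|\le\frac{\zeta(1+2\sqrt n)}{1-\zeta}\le0.04.$$

Finally, $Ge^{-sH}=G_*e^{-sH_*}J^{-1}$. Hence $\mathcal V(Ge^{-sH},\mu e^{-s})$ contains

$$\big(J(I+U)J^T,\ J^{-T}(I+V)J^{-1},\ 1\big).$$

Both $JJ^T$ and $J^{-T}J^{-1}$ are within $0.021$ of $I$. Lemma 3.1(a) now gives the bound $0.021\sqrt2+1.021\cdot0.04<0.1$. □

**Algorithm 3.3.** The input is $\varepsilon\in(0,1/16]$ and a pair $(G_0,\mu_0)$ with $\delta(G_0,\mu_0)\le1/100$. While $\mu_k>\varepsilon\mu_0$, perform these steps.

1. Solve (2.3) at $(G_k,\mu_k)$. Let $H_k$ be any minimizer and $\sigma_k$ the minimum. Put $u_k=-\log(100\sqrt n\,\sigma_k)$, which may be $+\infty$.
2. If $u_k\ge1$, put $s_k=u_k/(4\sqrt n)$. Otherwise put $s_k=1/(20\sqrt n)$ and reset $H_k=0$. Shorten $s_k$ if necessary so that $\mu_ke^{-s_k}\ge\varepsilon\mu_0$.
3. Put $\mu_{k+1}=\mu_ke^{-s_k}$, $\widetilde G=G_ke^{-s_kH_k}$ and $G_{k+1}=\widetilde G\,(I+W(\widetilde G,\mu_{k+1}))^{1/2}$.

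Return the pair (3.1).

An iteration consists of linear algebra of polynomial size, one matrix exponential and one matrix square root. If no starting point is known for a linear problem, one may pass to a self-dual embedding [7]. The bounds then refer to the embedded problem.

Let $\Omega=[-\log\mu_0,\,-\log(\varepsilon\mu_0)]$.

**Theorem 3.4.** *Algorithm 3.3 returns a positive definite pair in $\mathcal F$ with $\langle X,Y\rangle\le n\varepsilon\mu_0$ after $O(\sqrt n\log(1/\varepsilon))$ iterations. Suppose in addition that $A,B\ge1$ and*

$$\operatorname{meas}\{t\in\Omega:\sigma_*(t)\ge e^{-u}\}\le A(u+B)\quad\text{for all }u\ge0.\tag{3.2}$$

*Then the number of iterations is $O\big(\sqrt n\,A\,[B+\log(2n)+\log\log(1/\varepsilon)]\big)$.*

*Proof.* Proposition 3.2 and Lemma 3.1(b) show that $\delta(G_k,\mu_k)\le1/100$ for all $k$. Ignore the last iteration, and put $w_k=\max\{u_k,1\}$. Then

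$$\frac{w_k}{20\sqrt n}\le s_k\le\frac{w_k}{4\sqrt n},$$

which proves the first assertion.

Let $t_k=-\log\mu_k$. The intervals $[t_k,t_{k+1})\subset\Omega$ are disjoint and have lengths $s_k$. For $t$ in the $k$th interval, Lemmas 2.1, 3.1(c) and 2.3 give

$$\frac{e^{-w_k}}{100\sqrt n}\le\sigma_k\le2\sigma_*(t_k)\le8n^2e^{w_k}\sigma_*(t).$$

Hence $\sigma_*(t)\ge e^{-2w_k}/(800n^{2.5})$ throughout this interval. By (3.2), the number of iterations with $2^j\le w_k<2^{j+1}$ is at most

$$20\sqrt n\,2^{-j}A\big(2^{j+2}+\log(800n^{2.5})+B\big).$$

Only indices $j\ge0$ with $2^j\le20\sqrt n\log(1/\varepsilon)$ occur. Summing over them gives the result. □

## 4 Doubly Logarithmic Bounds

We now verify (3.2) by comparing the central path with algebraic curves. The degree of a complex affine curve is the number of its intersections with a generic hyperplane. We use three forms of Bézout's inequality [9].

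- A polynomial of degree $k$ that does not vanish identically on an irreducible curve of degree $d$ has at most $kd$ zeros on it.
- Consequently, if a rational map has numerators and common denominator of degree at most $k$, the closure of its image of that curve has degree at most $kd$.
- Every irreducible component of the zero set of $m$ polynomials of degree at most $k$ has degree at most $k^m$.

**Definition 4.1.** Let $0<\theta\le1$. Irreducible complex curves $\Gamma_1,\dots,\Gamma_T$ in $(\mu,X)$-space form a *$\theta$-approximation* of the central path if, for every $\mu\in[\varepsilon\mu_0,\mu_0]$, one of them contains a real point $(\mu,\widehat X)$ with

$$\theta X(\mu)\preceq\widehat X\preceq\theta^{-1}X(\mu).$$

The points $\widehat X$ need not be feasible. The next lemma, which is in the spirit of Cartan's lemma on polynomials, says that a bounded algebraic function of $\mu$ is almost constant for most values of $\log\mu$.

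**Lemma 4.2.** *Let $p(t)\in[-1,1]$ be a $C^1$ function on a finite union of open intervals. Suppose $R(e^{-t},p(t))=0$ for a nonzero complex polynomial $R(\mu,p)$ of degree at most $\alpha$ in $\mu$ and at most $\beta$ in $p$, where $\alpha,\beta\ge1$. Then for all $u\ge0$,*

$$\operatorname{meas}\{t:|\dot p(t)|\ge e^{-u}\}\le8\alpha\beta\,\big(u+\log(2\alpha+2)\big).$$

*Proof.* Write $R=\sum_ja_j(p)\mu^j$, keeping only the nonzero $a_j$. Factor each of them as

$$a_j(p)=c_j\prod_l\frac{p-z_{jl}}{\max\{1,|z_{jl}|\}}.$$

Put $\eta=e^{-u}/(\alpha+1)$. Let $Z$ be the set of points of $[-1,1]$ within distance $\eta$ of some root $z_{jl}$. Then $\operatorname{meas}Z\le2\beta e^{-u}$.

The function $p$ takes each value, with finitely many exceptions, at most $\alpha$ times. The change of variables formula therefore gives

$$\operatorname{meas}\{t:p(t)\in Z,\ |\dot p(t)|\ge e^{-u}\}\le e^u\alpha\operatorname{meas}Z\le2\alpha\beta.$$

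Now let $p(t)\notin Z$. Every factor in the products above has modulus in $[\eta/2,2]$. Set

$$\lambda_j(t)=\log|c_j|-jt,\qquad\lambda=\max_j\lambda_j,\qquad M=\beta\log(2/\eta).$$

The logarithm of $|a_j(p(t))e^{-jt}|$ is within $M$ of $\lambda_j(t)$. These terms sum to zero, so the second largest is at least $1/\alpha$ times the largest. Hence two distinct indices satisfy $\lambda_j(t)\ge\lambda(t)-M'$, where $M'=2M+\log\alpha$.

The slopes of the $\lambda_j$ are distinct integers. So $t$ lies within distance $M'$ of a breakpoint of the convex function $\lambda$, which has at most $\alpha$ breakpoints. Thus $\operatorname{meas}\{t:p(t)\notin Z\}\le2\alpha M'$. Adding the two estimates proves the lemma. □

**Theorem 4.3.** *Suppose that the central path has a $\theta$-approximation by curves of degrees $d_1,\dots,d_T\le d$. Then the number of iterations of Algorithm 3.3 is*

$$O\Big(n^{7.5}\sum_{i=1}^Td_i^2\,\Big[\log\frac{2nd}{\theta}+\log\log\frac1\varepsilon\Big]\Big).$$

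*Proof.* The central path is semialgebraic. By semialgebraic choice [5], the point $\widehat X$ in Definition 4.1 can be taken to be a semialgebraic function of $\mu$. Apart from finitely many points, $\Omega$ then splits into sets $\Omega_1,\dots,\Omega_T$, each a finite union of open intervals, such that on $\Omega_i$ the function $\widehat X$ is $C^1$ and $(\mu,\widehat X)\in\Gamma_i$.

Let $G$ be the Cholesky factor of $\widehat X$, and put $\mathcal T=\mathcal T(G,\mu)$ and $\mathcal P=\mathcal P(G,\mu)$. Lemmas 2.1 and 2.2 give

$$\sigma_*(t)\le\theta^{-2}\|\dot{\mathcal P}(t)\|.\tag{4.1}$$

Represent operators in the standard orthonormal basis. We claim that the square of each entry of $\mathcal P$ is a quotient $F_1/F_2$ of polynomials in $(\mu,\widehat X)$ of degree at most $k=O(n^3)$, with $F_2\ne0$ when $\mu>0$ and $\widehat X\succ0$.

To see this, let the columns of $V$ be a basis of $\mathcal V$. Then

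$$\mathcal P=(\mathcal TV)\,(V^T\mathcal T^*\mathcal TV)^{-1}(\mathcal TV)^T,$$

and

$$\mathcal T^*\mathcal T(X,Y,\tau)=\big(\widehat X^{-1}X\widehat X^{-1},\ \mu^{-2}\widehat XY\widehat X,\ \tau\big).$$

The matrix $\mu^2(\det\widehat X)^2\,V^T\mathcal T^*\mathcal TV$ has order $N+1$ and polynomial entries of degree $O(n)$. By Cramer's rule, the inverse in the formula for $\mathcal P$ has numerators and a common denominator of degree $O(n^3)$.

Let $\pi_j$ be the $j$th leading principal minor of $\widehat X$, with $\pi_0=1$. The $j$th column of $G$ and the $j$th row of $G^{-1}$ consist of zeros and signed minors of $\widehat X$, divided by $\sqrt{\pi_{j-1}\pi_j}$. So each row of $\mathcal TV$ is a polynomial vector of degree $O(n)$ divided by the square root of a polynomial of degree $O(n)$. This proves the claim.

Fix an entry $p$ of $\mathcal P$ and an index $i$ with $\Omega_i\ne\emptyset$. On $\Gamma_i$, the coordinate $\mu$ is not constant and $F_2$ is not identically zero. Hence the closure of the image of $\Gamma_i$ under $(\mu,F_1/F_2)$ is a plane curve $R_0(\mu,v)=0$ with $R_0$ irreducible.

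A generic value of $\mu$ is taken at most $d_i$ times on $\Gamma_i$. A generic value $v$ is taken at most $kd_i$ times, by Bézout's inequality for $F_1-vF_2$. Thus $R_0$ has degree at most $d_i$ in $v$ and at most $kd_i$ in $\mu$. Since $\mathcal P$ is an orthogonal projector, $|p|\le1$. So Lemma 4.2 applies on $\Omega_i$ with $R(\mu,p)=R_0(\mu,p^2)$, $\alpha=kd_i$ and $\beta=2d_i$.

If $\sigma_*(t)\ge e^{-u}$, then by (4.1) one of the $(2N+1)^2$ entries satisfies $|\dot p(t)|\ge\theta^2e^{-u}/(2N+1)$. Summing the bound of Lemma 4.2 over all entries and all $i$ gives (3.2) with

$$A=O\Big(n^7\sum_id_i^2\Big),\qquad B=O\big(\log(2nd/\theta)\big).$$

Theorem 3.4 completes the proof. □

The central path is itself algebraic, which gives a bound independent of the data.

**Corollary 4.4.** *For every strictly feasible problem (1.2), Algorithm 3.3 stops after*

$$O\big(n^{7.5}\,2^{n(n+1)}\,[n^2+\log\log(1/\varepsilon)]\big)$$

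*iterations.*

*Proof.* The central path satisfies the $N$ quadratic equations $XY+YX=2\mu I$ on $\mathcal F\times\mathbb R$. Their Jacobian with respect to $(X,Y)\in\mathcal F$ is nonsingular at central points. Indeed, in a common eigenbasis of $X$ and $Y$, a kernel element satisfies

$$(y_i+y_j)\Delta X_{ij}+(x_i+x_j)\Delta Y_{ij}=0,$$

where $x_i,y_i>0$ are the eigenvalues. Together with $\langle\Delta X,\Delta Y\rangle\ge0$, this forces $\Delta X=\Delta Y=0$.

So the path is analytic, and each of its points lies on exactly one component of the complex solution set, which is a curve. The path is connected, so this curve is the same for all $\mu$. Its degree is at most $2^N$. Project it to $(\mu,X)$-space and apply Theorem 4.3 with $T=1$ and $\theta=1$. □

Next we compare Algorithm 3.3 with other path-following methods. For $0<\theta\le1$, the wide neighborhood is

$$\mathcal N(\theta)=\{(X,Y)\in\mathcal F:\ X,Y\succ0,\ \lambda_{\min}(XY)\ge\theta\langle X,Y\rangle/n\}.$$

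A rational arc has degree at most $D$ if its numerators and common denominator do. Segments have $D=1$.

**Corollary 4.5.** *Suppose that a continuous path in $\mathcal N(\theta)$, made of $T$ rational arcs of degree at most $D$, joins a pair with $\langle X,Y\rangle\ge n\mu_0$ to a pair with $\langle X,Y\rangle\le n\varepsilon\mu_0$. Then Algorithm 3.3 stops after*

$$O\big(n^{7.5}D^2T\,[\log(2nD/\theta)+\log\log(1/\varepsilon)]\big)$$

*iterations.*

*Proof.* Along this path put $\mu=\langle X,Y\rangle/n$. Every value in $[\varepsilon\mu_0,\mu_0]$ is attained. By (2.4),

$$2nX(\mu)\succeq X\succeq\theta\mu Y^{-1}\succeq\frac{\theta}{2n}X(\mu).$$

On each arc, $(\mu,X)$ lies on an irreducible curve of degree at most $2D$. Apply Theorem 4.3. □

For linear programming and $D=1$, the method of [2] has a better bound, without the factor $\log\log(1/\varepsilon)$. Even there, the least possible $T$ can be exponential in $n$ [1].

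### 4.1 Linear Semidefinite Programming

From now on $\mathcal Q=0$. We give three situations in which the dependence on $n$ is polynomial.

**Corollary 4.6.** *For a strictly feasible linear semidefinite program with $m\ge1$ constraints, Algorithm 3.3 stops after $O\big(n^{2m+9.5}[m\log(2n)+\log\log(1/\varepsilon)]\big)$ iterations.*

*Proof.* Write $Y=C-\mathcal A^*y$. The central path satisfies the $m$ equations $\mu\mathcal A(\operatorname{adj}Y)=(\det Y)b$, of degree at most $n$ in $(\mu,y)$. At central points their Jacobian in $y$ is a positive multiple of $h\mapsto\mathcal A(Y^{-1}(\mathcal A^*h)Y^{-1})$, which is nonsingular. As in Corollary 4.4, the path lies on an irreducible curve of degree at most $n^m$. Since $X=\mu\operatorname{adj}Y/\det Y$, Theorem 4.3 applies with $T=\theta=1$ and $d\le(n+1)n^m$. □

The second situation contains the one considered in [10, Section 4.1].

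**Corollary 4.7.** *Suppose there are $Z^*\in\mathbb S^n$ and $\kappa\ge1$ such that*

$$\|X(\mu)-Y(\mu)-Z^*\|\le\kappa\sqrt\mu\quad\text{for }0<\mu\le\mu_0.\tag{4.2}$$

*Then Algorithm 3.3 stops after $O\big(n^{8.5}[\log(2n\kappa)+\log\log(1/\varepsilon)]\big)$ iterations.*

*Proof.* Let $\phi(z)=\frac12(z+\sqrt{z^2+4\mu})$. Put $X'=\phi(Z^*)$ and $Y'=\mu X'^{-1}$, so that $X'-Y'=Z^*$. If $\rho_i$ are the eigenvalues of $X'^{-1}X(\mu)$, then

$$\kappa^2\mu\ge-4\langle X(\mu)-X',Y(\mu)-Y'\rangle=4\mu\sum_i(\rho_i+\rho_i^{-1}-2).$$

So $X'$ and $X(\mu)$ agree within the factor $2+\kappa^2/4$.

Within a factor $2$, $\phi(z)$ equals $z$ for $z\ge\sqrt\mu$, equals $\sqrt\mu$ for $|z|\le\sqrt\mu$, and equals $\mu/|z|$ for $z\le-\sqrt\mu$. Make this replacement for each eigenvalue of $Z^*$. We obtain at most $n+1$ arcs of degree at most $2$ in $\sqrt\mu$, and Theorem 4.3 applies. □

Under primal and dual nondegeneracy, the natural residual map of the optimality conditions has a Lipschitz inverse near the unique solution $(X^*,Y^*)$ [6]. On the central path this residual is at most $\sqrt{n\mu}$. So (4.2) holds with $Z^*=X^*-Y^*$ and some finite $\kappa$. The smallest nonzero eigenvalue of $Z^*$ does not appear separately in the bound.

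The comparison in Corollary 4.5 cannot be reversed for piecewise linear paths.

**Example 4.8.** Minimize $X_{33}$ over $X\in\mathbb S^3$ subject to $X\succeq0$, $X_{11}=1$ and $X_{22}=2X_{13}$. This problem and its dual are strictly feasible. For $H=\operatorname{diag}(0,\frac14,\frac12)$, the operator $\mathcal K_H$ leaves $\mathcal V$ invariant. Hence $\sigma\equiv0$, Algorithm 3.3 stops after one iteration, and $X_{22}(\mu)=c\sqrt\mu$ for some $c>0$.

Consider a segment in $\mathcal N(\theta)$ on which $\mu=\langle X,Y\rangle/3$ runs from $\mu_1$ to $\mu_2>\mu_1$. On it, $X_{22}$ is affine in $\mu$ and lies between $\theta c\sqrt\mu/6$ and $6c\sqrt\mu$. At $\mu=\sqrt{\mu_1\mu_2}$, interpolation gives $X_{22}\le12c\sqrt{\mu_1}$. Thus $\mu_2/\mu_1\le(72/\theta)^4$. For fixed $\theta$, every piecewise linear path therefore needs $\Omega(\log(1/\varepsilon))$ segments.

The third situation allows many blocks and many constraints, with no regularity assumption. It rests on a description of central paths of bounded order.

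**Lemma 4.9.** *For every $n$ there are integers $c,q\ge1$ with the following property. For any central path of order at most $n$, every compact interval of parameters $\mu$ is a union of at most $c$ intervals on each of which*

$$c^{-1}\widehat X(\mu)\preceq X(\mu)\preceq c\,\widehat X(\mu),\qquad\widehat X(\mu)=F\operatorname{diag}(\mu^{a_i})F^T.$$

*Here $F$ is invertible, $qa_i\in\mathbb Z$ and $|a_i|\le c$, with $F$ and $a_i$ fixed on each interval.*

*Proof.* In this proof, "bounded", $O(\cdot)$ and $\asymp$ refer to constants depending only on $n$. The central paths of order at most $n$ form a semialgebraic family. So the functions of $\mu$ below satisfy nonzero polynomial equations of bounded degree, and the sets below have boundedly many components [5].

Write $X(\mu)=U\Delta U^T$ with $U$ unit lower triangular and $\Delta$ diagonal. Put $G=U\Delta^{1/2}$, $\Theta=G^{-1}\dot G$ and $S=\Theta+\Theta^T$. The inequality $\langle\dot X,\dot Y\rangle\ge0$ reads $\langle S,-I-S\rangle\ge0$, so $\|S\|\le\sqrt n$. Since $\Theta$ is triangular, it is bounded. Equivalently,

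$$\dot\Delta_i/\Delta_i=O(1),\qquad(U^{-1}\dot U)_{ij}=O\big(\sqrt{\Delta_i/\Delta_j}\big).\tag{4.3}$$

*The diagonal part.* Take a polynomial equation for $(\mu,\Delta_i)$. At each $\mu$, its two largest monomials are comparable. If they contain different powers of $\Delta_i$, then $\Delta_i$ is comparable to one of boundedly many functions $c_i\mu^{a_i}$, where $a_i$ has bounded numerator and denominator. Otherwise $t$ lies in one of boundedly many intervals of bounded length. There $\Delta_i$ is comparable to a constant, by (4.3). After a bounded subdivision, we may therefore assume $\Delta_i\asymp c_i\mu^{a_i}$ for all $i$.

*The triangular part.* Put $\omega_{ij}=(c_i\mu^{a_i}/(c_j\mu^{a_j}))^{1/2}$. We multiply $U$ on the left by constant unit lower triangular matrices until $U_{ij}=O(\omega_{ij})$ for all $i\ge j$. This does not change $U^{-1}\dot U$.

Suppose the bound holds for $i-j<h$. For $i-j=h$, (4.3) gives

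$$\dot U_{ij}=\sum_{l=j+1}^iU_{il}(U^{-1}\dot U)_{lj}=O(\omega_{ij}).$$

We claim that $U_{ij}-\gamma_{ij}=O(\omega_{ij})$ for some constant $\gamma_{ij}$. If $a_i\ne a_j$, integrate from the end of the interval where the exponential $\omega_{ij}$ is smaller.

If $a_i=a_j$, then $p=U_{ij}/\omega_{ij}$ has bounded derivative. Rescale it so that $|\dot p|\le1$, and suppose that its oscillation is $w\ge1$. Subtract one of its values, divide by $w$, and apply Lemma 4.2. This gives

$$w\le\int|\dot p|\,dt=\int_0^\infty e^{-u}\operatorname{meas}\{|\dot p|\ge e^{-u}\}\,du=O(1+\log w).$$

So $w$ is bounded, and the claim follows.

Left multiplication by $I-\sum_{i-j=h}\gamma_{ij}E_{ij}$, where $E_{ij}$ are the matrix units, subtracts these constants and leaves the entries with $i-j<h$ unchanged. This completes the induction.

We obtain a constant matrix $U_0$ such that $\operatorname{diag}(c_i\mu^{a_i})^{-1/2}U_0^{-1}G$ is triangular and bounded, with diagonal bounded away from zero. Its inverse is then bounded too. Take $F=U_0\operatorname{diag}(c_i)^{1/2}$. □

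Consider now the problem

$$\min\Big\{\sum_j\langle C_j,X_j\rangle:\ x\in\mathbb R^{m_0},\ \ X_j\in B_j+\mathcal B_jx+L_j,\ \ X_j\succeq0\ \text{ for all }j\Big\}.\tag{4.4}$$

Here $X_j\in\mathbb S^{n_j}$, the maps $\mathcal B_j$ are linear, and $L_j\subset\mathbb S^{n_j}$ are subspaces. We regard $X$ as a block diagonal matrix of order $n=\sum_jn_j$. This form includes two-stage problems with $m_0$ first-stage variables, and the minimization of a sum of Euclidean norms of affine functions of $x$. Its dual is separable apart from $m_0$ linking constraints.

**Theorem 4.10.** *Suppose that (4.4) is primal and dual strictly feasible and that $n_j\le n_0$ for all $j$. Then Algorithm 3.3 stops after at most*

$$c(n_0,m_0)\,n^{m_0+11}\log\log(1/\varepsilon)$$

*iterations, where the constant depends only on $n_0$ and $m_0$.*

*Proof.* Let $(\bar X,\bar Y)$ be the central point with parameter $\varepsilon\mu_0$. For a set $S$ of blocks, consider the subproblem that keeps only the constraints with $j\in S$ and minimizes $\sum_{j\in S}\langle\bar Y_j,X_j\rangle$. The pair $(\bar X_j,\bar Y_j)_{j\in S}$ is its central point with parameter $\varepsilon\mu_0$.

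Fix $\mu\ge\varepsilon\mu_0$. Let $(X,Y)$ and $(X^S,Y^S)$ be the central points of (4.4) and of the subproblem. By (2.4),

$$\sum_j\langle\bar Y_j,X_j\rangle\le2n\mu,\qquad\sum_{j\in S}\langle\bar Y_j,X^S_j\rangle\le2n\mu.$$

In the subproblem, $Y^S-\bar Y$ is orthogonal to $X-X^S$. Hence $\sum_{j\in S}\langle Y_j^S,X_j\rangle\le3n\mu$, and so

$$X_i\preceq3nX_i^S\quad\text{whenever }i\in S.\tag{4.5}$$

We next show that, for each $i$,

$$X_i^S\preceq3n^2X_i\quad\text{for some }S\ni i\text{ with }|S|\le m_0+1.\tag{4.6}$$

Put $Z=Y-\bar Y$. Dual feasibility gives $Z_j\perp L_j$ and $\sum_j\mathcal B_j^*Z_j=0$. Minimize $\sum_j\gamma_j$ subject to

$$\gamma\ge0,\qquad\gamma_i=1,\qquad\sum_j\gamma_j\mathcal B_j^*Z_j=0.$$

The all-ones vector is feasible. So a basic optimal solution has all $\gamma_j\le n$, and its support $S$ has at most $m_0+1$ elements. The constraints imply $\sum_{j\in S}\gamma_j\langle Z_j,X_j^S-X_j\rangle=0$. Therefore

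$$\langle Y_i,X_i^S\rangle\le\sum_{j\in S}\gamma_j\big(\langle\bar Y_j,X_j^S\rangle+\langle Y_j,X_j\rangle\big)\le3n^2\mu,$$

which proves (4.6).

Let $\Sigma_i$ be the sum of $(X_i^S)^{-1}$ over all $S\ni i$ with $|S|\le m_0+1$. There are at most $n^{m_0}$ such sets. By (4.5) and (4.6),

$$(3n^2)^{-1}X_i^{-1}\preceq\Sigma_i\preceq3n^{m_0+1}X_i^{-1}.$$

From here on, constants depend on $n_0$ and $m_0$. Each subproblem has order at most $(m_0+1)n_0$. Replace each $X^S$ by the approximation of Lemma 4.9, and each $(X_i^S)^{-1}$ by the $i$th diagonal block of the inverse of that approximation. This replaces $\Sigma_i$ by a matrix $\widehat\Sigma_i$ within a constant factor of it.

The resulting subdivision of $[\varepsilon\mu_0,\mu_0]$ has $O(n^{m_0+1})$ intervals. On each of them, every $\widehat\Sigma_i$ is a Laurent polynomial of bounded degree in $\mu^{1/q}$. So $(\mu,\operatorname{diag}(\widehat\Sigma_i^{-1}))$ lies on a rational curve of degree $O(n)$.

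Theorem 4.3 now applies with $\sum_id_i^2=O(n^{m_0+3})$ and $\theta^{-1}=O(n^{m_0+2})$. □

## 5 Conclusions

For strictly feasible linear and convex quadratic semidefinite programs, a doubly logarithmic iteration count from a point near the central path requires no nondegeneracy, strict complementarity or bound on a condition number. The count is controlled by the degrees of algebraic curves that approximate the path, and one method attains the bound for all such curves at once.

The results count iterations in exact arithmetic, with matrix exponentials and square roots as primitive operations. They make no claim about bit complexity or numerical stability, and the exponents have not been optimized. The general factor $2^{O(n^2)}$ is exponential, so the complexity of exact semidefinite feasibility is not settled here. We leave open whether this factor can be lowered to $2^{O(n)}$, and whether the symmetry estimate extends to nonconvex semidefinite programs.
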